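\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{tikz-cd}
\usepackage{hyperref}

\def\bs{\boldsymbol}
\newtheorem{lemma}{Lemma}

\title{Equilibrium of lagged random walk by equal shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Zhang's formula for the stationary distribution of lagged random walk in any finite simple undirected graph. Of the mass $d+r$ held by a node of degree $d$, the amount $r$ jumps away. The rest is shared by $d$ neighbours that the walk treats alike, so each receives one unit. The proof needs no division into cases, no reversed flows and no calculation with the backtracking parameter.
\end{abstract}

\noindent \emph{Key words:} graph sampling, backtracking, random jump, stationary distribution, local symmetry

\section{Introduction}

Consider a simple undirected graph $G=(U,A)$ with $N$ nodes and $R$ edges, which need not be connected. Write $a_{ih}=a_{hi}$ for the indicator that $i$ and $h$ are adjacent, $\nu_h$ for the set of neighbours of $h$, and $d_h=|\nu_h|$ for its degree. The \emph{lagged random walk (LRW)} of Zhang (2022a) travels in $G$ by random jumps and adjacent moves, and remembers its previous node in order to return there less often. The main result of that paper, its Lemma 1, gives the stationary probabilities of one state and of two successive states. The estimators based on LRW sampling rest on these probabilities.

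Zhang (2022a) argues by balancing the flows over triples $(i,h,j)$ against those over $(j,h,i)$. Three situations are distinguished, according to which of $i,j$ are adjacent to $h$, and the last is resolved by an equation that mixes node and pair probabilities. Zhang (2022b, Appendix A) treats a Metropolis--Hastings extension in the same way, with five situations.

Two boundary cases were known earlier. Without the lag, Avrachenkov et al.\ (2010) obtain the walk as an ordinary random walk with weights $a_{ih}+r/N$, where $r$ is the jump parameter. We use the same weights. Without the jumps, walks that discourage backtracking are doubly stochastic on the directed edges; see Meng and Masuda (2020) and Avena et al.\ (2026, Example 4.1). With both lag and jumps, the shortest existing route we know is to verify the detailed balance condition in a general theorem of Neal (2004), which Lee et al.\ (2012) have applied to graph sampling.

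In Section \ref{sampling} we prove Zhang's result by following the mass through one node, and then compare this with the earlier arguments. Section \ref{illustration} contains a small example, and Section \ref{remark} some remarks on the scope of the proof.

\section{LRW sampling} \label{sampling}

Fix $r>0$ and $0\leq w\leq 1$. Given $(X_{t-1},X_t)=(i,h)$, the next state arises in one of two ways.
\begin{itemize}
\item With probability $r/(d_h+r)$ the walk \emph{jumps} to a uniformly chosen node of $U$, possibly $h$.
\item With probability $d_h/(d_h+r)$ it \emph{moves} to a neighbour of $h$. If $i\in\nu_h$ and $d_h>1$, the move goes back to $i$ with probability $w/d_h$, and otherwise to a uniformly chosen node of $\nu_h\setminus\{i\}$. If $i\notin\nu_h$ or $d_h=1$, it goes to a uniformly chosen node of $\nu_h$.
\end{itemize}
This is the transition rule (2) of Zhang (2022a), with isolated nodes included: from these the walk always jumps. Notice that the rule at $h$ refers only to which nodes are adjacent to $h$ and which node was visited last. It is thus unchanged when the neighbours of $h$ are relabelled among themselves.

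\subsection{Stationary distribution}

The pairs $\bs{x}_t=(X_{t-1},X_t)$ form a Markov chain on $U\times U$. The only outside fact we need is that a finite irreducible chain has exactly one stationary distribution (e.g.\ Levin and Peres, 2017, Chapter 1).

\begin{lemma}[Zhang, 2022a] \label{main}
For every $G$, $r>0$ and $0\leq w\leq 1$, the chain $\{\bs{x}_t\}$ has a unique stationary distribution. Under it, for all $i,h\in U$,
\begin{equation} \label{pi}
\Pr\big(\bs{x}_t=(i,h)\big)=\frac{a_{ih}+r/N}{2R+rN}
\qquad\text{and}\qquad
\Pr(X_t=h)=\frac{d_h+r}{2R+rN}.
\end{equation}
\end{lemma}

\begin{proof}
Put the mass $m_{ih}=a_{ih}+r/N$ on each pair $(i,h)$, and run the chain for one step. Fix $h$. The pairs $(h,\cdot)$ receive precisely the mass that was on the pairs $(\cdot,h)$, which totals $\sum_i m_{ih}=d_h+r$.

The chance of a jump is $r/(d_h+r)$ whatever $i$ is, so mass $r$ jumps, giving $r/N$ to each node. The remaining mass $d_h$ moves to the $d_h$ neighbours of $h$. Interchanging two neighbours alters neither the incoming masses $m_{ih}$ nor the rule at $h$, so the neighbours get equal shares, i.e.\ one unit each. Hence $(h,j)$ receives $a_{hj}+r/N=m_{hj}$, and $m$ is invariant.

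Dividing by the total mass $\sum_h(d_h+r)=2R+rN$ yields \eqref{pi}. Two jumps can take any pair to any pair, so the chain is irreducible and there is no other stationary distribution.
\end{proof}

For the reader who prefers the equal shares in symbols, let $q_h(i,j)$ be the probability that a move from $(i,h)$ goes to $j$, and let $\sigma$ be the transposition of two nodes $j,k\in\nu_h$. Since $m_{\sigma(i)h}=m_{ih}$ and $q_h(\sigma(i),k)=q_h(i,j)$ for every $i\in U$, the share of $k$ is
\[
\sum_{i\in U} m_{\sigma(i)h}\, q_h(\sigma(i),k)=\sum_{i\in U} m_{ih}\, q_h(i,j),
\]
which is the share of $j$. There is no need for $\sigma$ to be an automorphism of $G$, because only one step at one node is involved.

\subsection{Relation to balanced flows}

An appeal to symmetry occurs already in the last sentence of Zhang's proof, where the pair probabilities are deduced after the flows have been balanced. It concerns there the unknown stationary distribution, which could in principle depend on the whole graph and favour one neighbour of $h$ over another. Here we apply symmetry to the explicit candidate $m$, for which it is evident. The three situations and the mixed equation then become unnecessary.

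Neal (2004, Theorem 2) starts from an irreducible chain $T$ that is reversible with respect to $\pi$. He considers lagged transition probabilities $p(j\mid i,h)$ such that, for $i\neq j$,
\begin{equation} \label{neal}
T(h,i)\,p(j\mid i,h)=T(h,j)\,p(i\mid j,h)
\qquad\text{and}\qquad
p(j\mid i,h)\geq T(h,j).
\end{equation}
The equality makes $\pi_iT(i,h)$ invariant, because a step of the pair chain then factors into a swap of the two coordinates and a reversible update of one of them. One can obtain Lemma \ref{main} by taking $T(h,j)=m_{hj}/(d_h+r)$ and checking \eqref{neal}, separately for $i,j$ both in $\nu_h$ and otherwise. That route also yields a comparison of asymptotic variances, which ours does not. For the stationary distribution, equal shares replace the auxiliary reversible chain, the factorisation and the check over triples.

\section{Illustration} \label{illustration}

Take the path in Figure \ref{fig:path}, with $r=5$ so that $r/N=1$. Let $h=2$. Its neighbours 1 and 3 have different degrees, so no automorphism of $G$ interchanges them.

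\begin{figure}[ht]
\centering
\begin{tikzcd}[cramped]
1 \arrow[r,dash] & (h=2) \arrow[r,dash] & 3 \arrow[r,dash] & 4 \arrow[r,dash] & 5
\end{tikzcd}
\caption{A node with two unlike neighbours} \label{fig:path}
\end{figure}

\begin{table}[ht]
\centering
\caption{Passage of mass through $h=2$ in one step} \label{tab:mass}
\begin{tabular}{l|c|ccc} \toprule
Previous node & Incoming mass & Jump & Move to 1 & Move to 3 \\ \midrule
1 & 2 & $10/7$ & $2w/7$ & $2(2-w)/7$ \\
3 & 2 & $10/7$ & $2(2-w)/7$ & $2w/7$ \\
2, 4 or 5 & 3 & $15/7$ & $3/7$ & $3/7$ \\ \midrule
Total & 7 & 5 & 1 & 1 \\ \bottomrule
\end{tabular}
\end{table}

Table \ref{tab:mass} shows what a direct verification would calculate. The proof obtains the bottom row without the entries above it: the last two columns are rearrangements of each other, and together they hold $7-5=2$.

\section{Some remarks on extensions} \label{remark}

The value of $w$ plays no part in the proof. Formula \eqref{pi} therefore holds as well when each node has its own parameter $w_h\in[0,d_h]$, including values above 1 that encourage backtracking.

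Nor are all permutations of $\nu_h$ needed. It suffices that any neighbour can be carried to any other by some permutation of $\nu_h$ that preserves the rule at $h$. For instance, arrange each $\nu_h$ in a circle. Let a move from $(i,h)$ go to the successor of $i$ if $i\in\nu_h$, and to a uniformly chosen neighbour otherwise. Rotations preserve this rule, so \eqref{pi} holds again. Yet the equality in \eqref{neal} fails when $d_h\geq 3$ and $j$ is the successor of $i$, since $T(h,i)=T(h,j)$ but $p(j\mid i,h)>p(i\mid j,h)$. Thus the proof does not rely on detailed balance even implicitly.

Zhang (2022a) asks also about walks with longer lags. A permutation of $\nu_h$ need not preserve the masses of longer histories, which involve edges away from $h$, so the present argument does not settle that question.

\end{document}
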